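# A Short Proof of Primal-Dual Convergence for Diffusion-based Constrained Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained policy search maximizes return within a KL budget around the behavior policy. For its diffusion-based form, DiffCPS, He et al. (2023) state that strong duality holds and that dual descent reaches a neighborhood of the optimal value in $O(1/\varepsilon)$ iterations. Their proof uses perturbation functions, Fenchel duality and the geometry of occupation measures. We give a one-page proof that uses none of these. We write down the optimal multiplier, verify it by mixing two policies, and approximate a single policy. Two constants in the printed convergence theorem must be corrected: we show by bandit examples that each of its two inequalities can fail. Our theorem has the same iteration bound and needs no additional hypothesis. It gives the printed constants whenever the two unjustified steps of the original proof are valid.

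## 1 Introduction

In offline reinforcement learning (RL), a policy is learned from a fixed dataset, and its value is hard to assess once it strays from the behavior policy that produced the data. Constrained policy search (CPS) therefore limits the KL divergence between the two (Peters et al., 2010; Peng et al., 2019). DiffCPS (He et al., 2023) represents the policy by a diffusion model and enforces the limit with a Lagrange multiplier.

The main theorem of He et al. (Theorem 3.11) concerns the parametrized dual function $d_\theta$ and the optimal value $P^\star$. In the notation of Sections 2 and 3, it asserts that

$$-\frac{(R+\lambda^\star B)\,\epsilon}{1-\gamma}\;\le\; d_\theta(\lambda_K)-P^\star\;\le\;\frac{\eta C}{2}+\delta+\varepsilon \tag{1}$$

after a number of dual iterations

$$K\le \frac{(\lambda_0-\lambda_\theta^\star)^2}{2\eta\varepsilon}. \tag{2}$$

The only proof known to us is theirs, which follows Paternain et al. (2019). It imports four results:

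- convexity of the set of occupation measures (Borkar, 1988);
- a duality theorem for perturbation functions (Rockafellar, 1970);
- a stability bound for occupation measures;
- a proposition on inexact subgradients.

All four can be dropped. Under the assumptions of DiffCPS the return is affine in the policy itself, so policies can be mixed directly. Since there is only one constraint, the multiplier is an explicit infimum.

The statement (1)–(2) is false as printed, so we cannot prove it verbatim. Two steps of the original argument are unjustified. First, it bounds the squared constraint slack by $C$ on the ground that KL divergence is nonnegative, but this controls the slack only from above. Second, the proof of its Theorem A.3 evaluates the approximation error at $\lambda_\theta^\star$, while the statement has $\lambda^\star$.

This paper makes three contributions. 1) We prove strong duality from one mixing inequality (Theorem 3.4). 2) We deduce the corrected convergence theorem and recover (1) under explicit conditions (Theorem 3.7 and Corollary 3.8). 3) We show that neither correction can be omitted (Section 4).

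## 2 Preliminaries

**Notation.** A policy $\mu(a|s)$ is a conditional density with respect to a fixed measure $da$ on actions. The behavior policy is $\pi_b$, and $\mu_\theta$ is a parametrized policy. As in He et al., $\epsilon$ is the representation error and $\varepsilon$ is the target accuracy.

### 2.1 Constrained Policy Search in Offline RL

Fix a Markov decision process with reward $r$ and discount $\gamma\in(0,1)$. Let $\rho^\mu$ be the normalized discounted occupation measure of $\mu$, and let $\nu(s)=\rho^{\pi_b}(s)$. For a KL budget $c$, define the return, the divergence and the slack by

$$J(\mu)=\frac{\mathbb E_{\rho^\mu}[r]}{1-\gamma},\qquad \mathrm{KL}(\mu)=\mathbb E_{s\sim\nu}\int\pi_b\log\frac{\pi_b}{\mu}\,da,\qquad g(\mu)=c-\mathrm{KL}(\mu).$$

The CPS problem is

$$P^\star=\sup\{J(\mu): g(\mu)\ge0\}. \tag{3}$$

He et al. write the slack as $\kappa_0-H(\pi_b,\mu)$, where $H$ is the cross entropy and $\kappa_0=c-\mathbb E_{\rho^{\pi_b}}[\log\pi_b]$. Their constant in (1) is therefore $C=c^2$.

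### 2.2 Lagrangian Duality

For $\lambda\ge0$, put

$$\mathcal L(\mu,\lambda)=J(\mu)+\lambda g(\mu),\qquad d(\lambda)=\sup_\mu\mathcal L(\mu,\lambda),\qquad d_\theta(\lambda)=\sup_\theta\mathcal L(\mu_\theta,\lambda),$$

with $0\cdot\infty=0$. Like He et al., we take as given an optimal policy $\mu^\star$ for (3) and a minimizer $\lambda_\theta^\star$ of $d_\theta$.

## 3 Methodology

We first construct the optimal multiplier (Section 3.1) and then analyze the primal-dual iteration (Section 3.2). Complete proofs are in Appendix A.

### 3.1 Strong Duality by Mixing Two Policies

The following are Assumptions 3.4 and 3.5 of He et al.

**Assumption 3.1.** We have $|r|\le R$, and some policy has positive slack (Slater's condition).

**Assumption 3.2.** Every policy satisfies $\rho^\mu(s,a)=\nu(s)\mu(a|s)$.

Under Assumption 3.2,

$$J(\mu)=\frac1{1-\gamma}\,\mathbb E_{s\sim\nu}\int\mu\, r\,da \tag{4}$$

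is affine in $\mu$. The slack $g$ is concave because the logarithm is.

**Remark 3.3.** One may instead read Assumption 3.2 as restricting attention to the policies that satisfy it. The proofs are then unchanged. That class contains $\pi_b$, and it is convex because it is characterized by the flow equation $\nu=(1-\gamma)d_0+\gamma\nu P_\mu$. Here $d_0$ is the initial distribution, and the state transition kernel $P_\mu$ is affine in $\mu$.

**Theorem 3.4 (strong duality).** *Under Assumptions 3.1 and 3.2, the number*

$$\lambda^\star=\inf_{\pi:\ g(\pi)>0}\frac{P^\star-J(\pi)}{g(\pi)} \tag{5}$$

*minimizes $d$ on $[0,\infty)$, and $d(\lambda^\star)=P^\star$. Every optimal policy maximizes $\mathcal L(\cdot,\lambda^\star)$. If $\lambda^\star>0$, every maximizer is an optimal policy.*

Thus the multiplier is the lowest price, in lost return, at which a unit of slack can be bought.

### 3.2 Primal-Dual Method

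We study the iteration analyzed in the proof of He et al., including the inexact policy step of their Assumption A.4. Like that proof, ours uses the exact $J$ and $g$ in place of the learned critic and denoising loss of the implementation.

> **Algorithm 1.** Given $\lambda_0\ge0$, $\eta>0$ and $\delta\ge0$, repeat for $k=0,1,\dots$
>
> 1. Choose a parametrized policy $\mu_k$ with $\mathcal L(\mu_k,\lambda_k)\ge d_\theta(\lambda_k)-\delta$.
> 2. Set $g_k=g(\mu_k)$ and $\lambda_{k+1}=\max(0,\lambda_k-\eta g_k)$.

Step 2 presupposes that $g_k$ is finite.

**Definition 3.5.** A policy $\mu$ is *$(\epsilon,B)$-approximated* if some $\theta$ satisfies

$$\sup_s\int|\mu-\mu_\theta|\,da\le\epsilon\qquad\text{and}\qquad \pi_b\le B\mu_\theta .$$

**Remark 3.6.** He et al. require the first inequality for every $\mu$ and call this $\epsilon$-universality. They set $B=\max\rho^{\pi_b}/\rho$, and their proof takes for $\rho$ the occupation measures of the Lagrangian maximizers and of their approximants. By Assumption 3.2, $\rho^{\pi_b}/\rho^{\mu_\theta}=\pi_b/\mu_\theta$. Their hypotheses therefore imply that $\mu^\star$ is $(\epsilon,B)$-approximated, which is all we need.

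**Theorem 3.7 (convergence).** *Let Assumptions 3.1 and 3.2 hold, and let $\mu^\star$ be $(\epsilon,B)$-approximated. For every $\varepsilon>0$ there is an integer $K\ge0$ satisfying (2) such that*

$$-\frac{R\epsilon}{1-\gamma}-\frac{\lambda_\theta^\star B\epsilon}{2}\;\le\; d_\theta(\lambda_K)-P^\star\;\le\;\frac{\eta g_K^2}{2}+\delta+\varepsilon. \tag{6}$$

*The left inequality holds with any $\lambda\ge0$ in place of $\lambda_K$.*

He et al. write $K>0$, but $K=0$ must be allowed because the right side of (2) can be less than one. If the iterates satisfy $\mathrm{KL}(\mu_k)\le M$, then $g_K^2\le\max(c,M-c)^2$. One may take $M=\log B$ when $\pi_b\le B\mu_k$ for all $k$.

**Corollary 3.8 (the printed constants).** *In the setting of Theorem 3.7, suppose that one of (U1), (U2) and one of (L1), (L2) hold:*

- *(U1) $\mathrm{KL}(\mu_k)\le2c$ for all $k$.*
- *(U2) $\lambda_0\ge\lambda_\theta^\star$ and $\eta C\le2\varepsilon$.*
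- *(L1) $(1-\gamma)\lambda_\theta^\star\le2\lambda^\star$.*
- *(L2) Some $(\epsilon,B)$-approximated policy $\pi$ satisfies $P^\star-J(\pi)\le2\lambda^\star g(\pi)$ and $B\epsilon\le2g(\pi)$.*

*Then (1) and (2) hold for some integer $K\ge0$.*

**Remark 3.9.** Condition (U1) is equivalent to $g_k^2\le C$, the first unjustified step of the original proof. Condition (L1) is weaker than $\lambda_\theta^\star\le\lambda^\star$, the second. The corollary thus contains everything that proof establishes.

The other two conditions go further. (U2) asks nothing of the iterates. If $\lambda^\star>0$, then (5) supplies a policy $\pi$ with positive slack that satisfies the first inequality in (L2). In that case (L2) only asks that $\pi$ and $\mu^\star$ be approximated with $B\epsilon$ below a threshold that depends on problem (3) alone.

## 4 Counterexamples

Both examples have one state, so Assumption 3.2 holds. In both, the parametrization is $\epsilon$-universal with $\epsilon$ as small as desired, it contains a strictly feasible policy, and all its members satisfy $\pi_b\le B\mu_\theta$. The policy step is solved exactly.

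### 4.1 The Upper Bound

Take actions $\{0,1\}$ with $\pi_b(0)=1$, $r(0)=0$ and $r(1)=1-\gamma$. Writing $x=\mu(0)$, we have

$$J=1-x,\qquad g=c+\log x,\qquad P^\star=1-e^{-c}.$$

The parametrized policies are those with $x\in[1/B,1]$, where $B\ge e^3$, so $\epsilon=2/B$. For $\lambda\ge1/B$ the Lagrangian is maximized at $x=\min(\lambda,1)$.

Let $c=0.1$, $\eta=40$ and $\lambda_0=e^{-3}$. Then $g_0=-2.9$ and $\lambda_1=\lambda_0+116$. Each of the next 29 steps has $x=1$ and subtracts $4$, so the iteration has period 30. Along the cycle,

$$d_\theta(\lambda_0)-P^\star=e^{-0.1}-3.9e^{-3}>0.7,\qquad d_\theta(\lambda_k)-P^\star=0.1\lambda_k-P^\star>0.3\quad(1\le k\le29).$$

With $\delta=\varepsilon=0.05$, the right side of (1) equals $0.3$. No iterate ever satisfies the printed upper bound, although $\lambda_\theta^\star=\lambda^\star=e^{-c}$ and so (L1) holds.

### 4.2 The Lower Bound

Take actions $\{0,1,\dots,n\}$ with $n>10$. Let $\pi_b$ be uniform on $\{1,\dots,n\}$. The reward is $R=1-\gamma$ on these actions and $0$ on action $0$. Then $P^\star=1$ and $d(\lambda)=1+c\lambda$, so $\lambda^\star=0$.

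Set $c=\log2+0.1$ and $B=(8n)^n$. The parametrized policies are of two kinds:

- The policy $\mu^\circ$ plays action $0$ with probability $1/2$ and otherwise follows $\pi_b$. It has $J=1/2$ and $g=0.1$.
- The others are all $\mu$ with $\min_{i\ge1}\mu(i)=1/(nB)$. They have $\mathrm{KL}(\mu)\ge\frac1n\log B-\log n=\log8$, hence $g<-1$.

This family is $\epsilon$-universal with $\epsilon=4/n$. Given any policy, move the mass of its lightest action in $\{1,\dots,n\}$ to action $0$, and then mix in $\pi_b$ with weight $1/B$. The result is of the second kind and lies within $L^1$ distance $2/n+2/B$.

For $\lambda\ge1/2$ the unique parametrized maximizer is $\mu^\circ$, and $d_\theta(\lambda)=1/2+\lambda/10$. The slacks in the family are bounded, so $d_\theta$ is continuous and has a minimizer $\lambda_\theta^\star\in[0,1/2]$.

Let $\lambda_0=\eta=1$ and $\varepsilon=1/8$. Then (2) requires $K\le4$. For these $K$ we have $\lambda_K=1-K/10$, so

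$$d_\theta(\lambda_K)-P^\star\le-0.4<-\frac4n=-\frac{(R+\lambda^\star B)\epsilon}{1-\gamma}.$$

The printed lower bound fails, although all these iterates are feasible.

The same example explains the condition $\lambda^\star>0$ in Theorem 3.4. Always playing action $1$ maximizes $\mathcal L(\cdot,0)$ but is infeasible.

## 5 Related Work

**Duality in constrained RL.** The closest works are He et al. (2023) and its model, Paternain et al. (2019). The latter treats several constraints without Assumption 3.2, and we do not claim to simplify that more general result. Its constraints are bounded and its error bound uses the multiplier of a tightened problem, so our examples do not apply to it. Approximation bounds in terms of the parametrized multiplier, as in (6), appear in Elenter et al. (2024). Khalafi et al. (2024) study duality for KL-constrained diffusion models. Lu et al. (2026) prove last-iterate guarantees for entropy-regularized dual descent, a different algorithm.

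**Convex optimization.** Our ingredients are classical. The ratio argument for Theorem 3.4 is the one-dimensional extension step of the Hahn–Banach theorem. It can also be read as one step of Fourier–Motzkin elimination, the method by which Basu et al. (2013) prove Slater's theorem. The squared-distance estimate in Appendix A.2 is the standard one for subgradient methods (Polyak, 1987; Nedić and Ozdaglar, 2009). He et al. use it too, as well as the tangent bound for the logarithm. Our contribution is to show that these elementary steps suffice for DiffCPS, and to give Corollary 3.8 and the counterexamples.

## 6 Conclusion

Strong duality for DiffCPS follows from mixing two policies. The corrected convergence theorem then needs one expansion of a square and the approximation of one policy. The printed constants fail in general and hold under the conditions of Corollary 3.8. As in the original work, the guarantee concerns the dual value and relies on the strong Assumption 3.2. It does not assert that $\mu_K$ is feasible.

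## Appendix A. Proofs

Sections A.1 and A.2 contain the whole proof of the convergence theorem. No outside result is invoked.

### A.1 Theorem 3.4

*Proof.* The infimum (5) is over a nonempty set of nonnegative numbers, so $0\le\lambda^\star<\infty$. We claim that

$$J(\mu)+\lambda^\star g(\mu)\le P^\star\qquad\text{for every }\mu. \tag{7}$$

If $g(\mu)>0$, this is immediate from (5). If $-\infty<g(\mu)\le0$, take any $\pi$ with $g(\pi)>0$, and mix $\mu$ and $\pi$ with weights proportional to $g(\pi)$ and $-g(\mu)$. The mixture is feasible because $g$ is concave, so its return is at most $P^\star$. Since $J$ is affine, this says

$$J(\mu)-P^\star\le-g(\mu)\,\frac{P^\star-J(\pi)}{g(\pi)}.$$

Taking the infimum over $\pi$ gives (7).

If $g(\mu)=-\infty$, only the case $\lambda^\star=0$ needs an argument. Apply (7) to $(1-t)\mu+t\pi_b$, whose slack is at least $c+\log t$, and let $t\downarrow0$.

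Thus $d(\lambda^\star)\le P^\star$. On the other hand, $d(\lambda)\ge\mathcal L(\mu^\star,\lambda)\ge P^\star$ for every $\lambda\ge0$ and every optimal $\mu^\star$. This proves everything except the last sentence of the theorem, which is not used later.

For that sentence, let $\lambda^\star>0$ and let $\mu$ be a maximizer. Then $\mu=\mu^\star$ holds $\rho^{\pi_b}$-almost everywhere, since otherwise strict concavity of the logarithm would make their midpoint violate (7). Hence $g(\mu)=g(\mu^\star)\ge0$, and equality of the two Lagrangians gives $J(\mu)=P^\star$. ∎

### A.2 Theorem 3.7

*Proof.* **Upper bound.** By (7), $\mathcal L(\mu_k,\lambda_\theta^\star)\le d_\theta(\lambda_\theta^\star)\le d_\theta(\lambda^\star)\le P^\star$. Therefore

$$(\lambda_k-\lambda_\theta^\star)\,g_k=\mathcal L(\mu_k,\lambda_k)-\mathcal L(\mu_k,\lambda_\theta^\star)\ge d_\theta(\lambda_k)-\delta-P^\star. \tag{8}$$

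Suppose the upper bound in (6) fails at step $k$. Then the right side of (8) exceeds $\eta g_k^2/2+\varepsilon$. Clipping at zero does not increase the distance to $\lambda_\theta^\star\ge0$, so

$$(\lambda_{k+1}-\lambda_\theta^\star)^2\le(\lambda_k-\lambda_\theta^\star-\eta g_k)^2<(\lambda_k-\lambda_\theta^\star)^2-2\eta\varepsilon .$$

A square is nonnegative. Hence there is a first step $K$ at which the upper bound holds, and it satisfies (2).

**Lower bound.** Let $\mu$ be feasible and $(\epsilon,B)$-approximated by $\mu_\theta$. By (4), $J(\mu)-J(\mu_\theta)\le R\epsilon/(1-\gamma)$. By $\log x\le x-1$,

$$g(\mu)-g(\mu_\theta)=\mathbb E_\nu\int\pi_b\log\frac{\mu}{\mu_\theta}\,da\le B\,\mathbb E_\nu\int(\mu-\mu_\theta)_+\,da\le\frac{B\epsilon}2,$$

where the last step uses that both densities integrate to one. So for every $\lambda\ge0$,

$$d_\theta(\lambda)\ge J(\mu)-\frac{R\epsilon}{1-\gamma}+\lambda\Big(g(\mu)-\frac{B\epsilon}2\Big). \tag{9}$$

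Take $\mu=\mu^\star$ and $\lambda=\lambda_\theta^\star$. Since $g(\mu^\star)\ge0$, the lower bound in (6) holds at the minimizer of $d_\theta$, and hence at every $\lambda\ge0$. ∎

### A.3 Corollary 3.8

*Proof.* Let $K$ be given by Theorem 3.7. We show that each (U) condition gives the right inequality of (1) at some step $k\le K$, and that each (L) condition gives the left inequality at every $\lambda\ge0$. For (U1) and (L1) this is immediate from the theorem.

Assume (U2), and suppose that the right inequality of (1) fails for all $k\le K$. By (8),

$$(\lambda_k-\lambda_\theta^\star)g_k>\eta C/2+\varepsilon\ge\eta c^2\qquad(k\le K).$$

If $\lambda_k\ge\lambda_\theta^\star$, this forces $0<g_k\le c$ and $\lambda_k-\lambda_\theta^\star>\eta c$, so $\lambda_{k+1}\ge\lambda_\theta^\star$. By induction $0<g_K\le c$. Then (6) gives the right inequality of (1) at $K$, a contradiction.

Assume (L2). For $\lambda\le2\lambda^\star$, apply (9) to $\mu^\star$. For $\lambda\ge2\lambda^\star$, apply it to $\pi$. The coefficient of $\lambda$ is then nonnegative, so $\lambda$ may be replaced by $2\lambda^\star$ on the right. In both cases,

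$$d_\theta(\lambda)\ge P^\star-\frac{R\epsilon}{1-\gamma}-\lambda^\star B\epsilon\ge P^\star-\frac{(R+\lambda^\star B)\epsilon}{1-\gamma}.$$

∎
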